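# Inverse Parametric Optimization with a Dimension-Free Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many constraints a parametric quadratic program needs if a linear image of its solution is to equal a given continuous piecewise affine function. For a function with $n$ components over a regular subdivision with $n_r$ regions, Hempel, Goulart, and Lygeros showed that $2nn_r$ constraints suffice. We reduce this number to $5n_r-4$, using a strictly convex program with at most $n+2n_r-1$ variables. Among bounds that depend on $n_r$ alone, this is optimal up to a factor of five. An arbitrary convex polyhedral partition requires at most two further constraints for each hyperplane along which regions meet. The program can be chosen to depend on the partition only. As a consequence, continuous piecewise affine systems have linear complementarity models whose number of complementarity variables is bounded independently of the state dimension.

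## I. INTRODUCTION

A parametric quadratic program (PQP) is a family of optimization problems

$$\min_z\ \tfrac12 z^\top Qz+p^\top Rz+s^\top z\quad\text{s.t.}\quad Fz+Gp\le h, \tag{1}$$

with decision variable $z\in\mathbb R^{\hat n}$, parameter $p\in\Omega\subseteq\mathbb R^m$, $Q=Q^\top\succeq0$, and $h\in\mathbb R^{n_c}$. Such problems arise in model predictive control. Their solutions are continuous and piecewise affine (PWA) in $p$ when $Q\succ0$ [1].

Inverse parametric optimization starts from a function and asks for the problem data. We say that (1) *generates* $f:\Omega\to\mathbb R^n$ if it has a unique solution $\hat f(p)$ for every $p\in\Omega$ and $f=T\hat f$ for a constant matrix $T$. If $f$ is the transition map of a hybrid system and $Q\succ0$, the optimality conditions of (1) form a linear complementarity (LC) model. The variable $z$ drops out of this model, while each constraint contributes one complementarity variable. The size of the model is therefore governed by $n_c$.

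The authors of [2] showed that continuous control laws are solutions of parametric convex programs. For the polyhedral case, Hempel, Goulart, and Lygeros [3, Thm. 2] proved that every continuous PWA function has a generating PQP with $\hat n\le2n$. They obtained $n_c\le2nn_r$ for functions over a regular subdivision with $n_r$ regions, and gave no bound on $n_c$ for other partitions. The convex lifting method of [4] lowers the number of variables to $n+1$ and takes its constraints from a convex hull in $\mathbb R^{m+n+1}$. Algorithms that simplify this formulation are given in [5], where the minimal complexity of a generating problem is noted as an open question.

There are also indirect routes. Each component of $f$ is represented by a ReLU network with $O(n_r^2)$ neurons [6], and networks can be converted into PQPs [7], which leads to $O(nn_r^2)$ constraints. The equivalence results of [8] yield an LC model with more than $6nn_r$ complementarity variables [3, Lem. 5]. All of these explicit counts contain the product of $n$ and $n_r$.

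In this paper we remove the factor $n$. We show that $5n_r-4$ constraints suffice over a regular subdivision, which improves on $2nn_r$ for every $n\ge3$, and that $n_r-1$ can be necessary. We also give a bound for arbitrary partitions that involves neither $n$ nor $m$. The price is a number of auxiliary variables that grows with the size of the partition.

The saving comes from treating the components of $f$ together. The graph of each affine piece is defined by $n$ equations, but by continuity two neighboring pieces have $n-1$ independent equations in common. We use this to define all pieces from one short list of equations. The linear algebra that produces the list is familiar from the theory of positroids [9] and of tail-biting trellises [10]. The active region is identified through convex liftings, as in [4].

*Notation:* The $j$th element of a vector $f$ is $f^{[j]}$, and $F_{\mathcal I}$ consists of the rows of $F$ indexed by $\mathcal I$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $\operatorname{int}$ for the interior. The span of an empty list is $\{0\}$. Inequalities between vectors hold in every component.

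## II. GENERATING PROBLEMS FOR PWA FUNCTIONS

Let $\Omega\subseteq\mathbb R^m$ be a convex polyhedron. A *partition* of $\Omega$ consists of $n_r\ge2$ closed convex polyhedra $\Omega_i$ whose union is $\Omega$ and whose interiors are non-empty and pairwise disjoint. The regions may be unbounded and need not meet face to face. We consider continuous functions $f:\Omega\to\mathbb R^n$ with

$$f(p)=f_i(p):=L_ip+l_i\qquad\forall p\in\Omega_i. \tag{2}$$

Each local function $f_i$ is regarded as defined on all of $\mathbb R^m$. As in [3], the condition $p\in\Omega$ is not counted among the constraints.

A partition is a *regular subdivision* if there are scalar affine functions $\ell_i$ such that

$$\Omega_i=\{p\in\Omega\mid \ell_i(p)=\max\nolimits_j\ell_j(p)\}. \tag{3}$$

This includes the subdivisions obtained in [3] by lifting vertices, where the graphs of the $\ell_i$ contain the lower facets of the lifted polytope. A partition is *nested* if it arises from $\{\Omega\}$ by repeatedly replacing a region with the cells of a regular subdivision of that region. Partitions defined by binary search trees are of this kind.

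Two regions are *neighbors* if their intersection has dimension $m-1$. We call the affine hull of such an intersection an *interface hyperplane*. The number of distinct interface hyperplanes is denoted $n_h$, so that $n_h\le n_r(n_r-1)/2$.

**Theorem 1** (Dimension-free inverse PQP solution). *Every continuous PWA function (2) is generated by a PQP (1) with $Q\succ0$ and the following size.*

*(a) If the partition is a regular subdivision, then $n_c\le5n_r-4$ and $\hat n\le n+2n_r-1$.*

*(b) If the partition is nested, then $n_c\le7n_r-6$ and $\hat n\le n+3n_r-3$.*

*(c) For an arbitrary partition, $n_c\le5n_r+2n_h-4$ and $\hat n\le n+2n_r+n_h-2$.*

Note that the constraint bound in (c) never exceeds $n_r^2+4n_r-4$. If $m=2$, the graph of neighboring regions is planar, so $n_h\le3n_r$ and $n_c<11n_r$. If all regions are simplices, then $2n_h\le(m+1)n_r$ and $n_c<(m+6)n_r$. Neither case requires regularity.

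## III. CONSTRUCTION OF THE GENERATING PROBLEM

We first measure how far a parameter is from each region, then construct the shared equations, and finally choose the cost function. These parts are combined in Section III-D.

### A. Gap functions for a partition

We begin with some elementary geometry.

**Lemma 1** (Neighboring regions). *Let $f$ be a continuous PWA function (2).*

*(i) For neighbors $\Omega_i$ and $\Omega_j$ there is a non-constant scalar affine function $g_{ij}$ that vanishes on their interface hyperplane and is non-positive on $\Omega_i$. Moreover, $f_j-f_i=d_{ij}g_{ij}$ for some $d_{ij}\in\mathbb R^n$.*

*(ii) $\Omega_i=\{p\in\Omega\mid g_{ij}(p)\le0\text{ for all neighbors }\Omega_j\text{ of }\Omega_i\}$.*

*(iii) The graph of neighboring regions is connected.*

*Proof.* Two regions have disjoint interiors and are therefore separated by a hyperplane. It contains their intersection, so for neighbors it is the interface hyperplane. Every component of $f_j-f_i$ vanishes on this hyperplane and is hence a multiple of $g_{ij}$. This proves (i).

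Let $p\in\Omega\setminus\Omega_i$, and let $Z$ be the union of all intersections of two distinct regions that are not neighbors. Each such intersection has dimension at most $m-2$, so together with $p$ it lies in a proper affine subspace. Choose $p_0\in\operatorname{int}(\Omega_i)$ outside these finitely many subspaces. Then the half-open segment $[p_0,p)$ misses $Z$.

The last point $p'$ of the segment that lies in $\Omega_i$ differs from $p$. Because the regions are closed, $p'$ also lies in another region $\Omega_j$, which must be a neighbor of $\Omega_i$. From $g_{ij}(p_0)<0=g_{ij}(p')$ we obtain $g_{ij}(p)>0$. This proves (ii).

If $p$ is interior to another region $\Omega_{i'}$, then all of $[p_0,p]$ misses $Z$. This segment is connected and is covered by the closed sets $\Omega_j\cap[p_0,p]$. Two of these sets meet only if the regions are neighbors. Hence a chain of neighbors joins $\Omega_i$ to $\Omega_{i'}$, which proves (iii). $\square$

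A *description* of the partition consists of convex functions $\psi_a=\max_b\ell_{ab}$, $a=1,\dots,n_\psi$, formed from a total of $\nu$ affine functions $\ell_{ab}$, and of sets $\mathcal B_i$ of index pairs. We require that the *gap functions*

$$\delta_i(p):=\sum_{(a,b)\in\mathcal B_i}\big(\psi_a(p)-\ell_{ab}(p)\big)\ \ge0 \tag{4}$$

satisfy $\Omega_i=\{p\in\Omega\mid\delta_i(p)=0\}$. Each case of Theorem 1 comes with a description.

(a) For a regular subdivision, take the single function $\max_j\ell_j$ from (3), and let $\mathcal B_i$ select $\ell_i$. Then $n_\psi=1$ and $\nu=n_r$.

(b) For a nested partition, take one such function for every split into two or more cells. Let $\mathcal B_i$ select the cell leading to $\Omega_i$ in each split from which $\Omega_i$ descends. Then $n_\psi\le n_r-1$ and $\nu=n_r-1+n_\psi\le2n_r-2$.

(c) For an arbitrary partition, take $\max\{g,-g\}$ for every interface hyperplane $\{g=0\}$. For each hyperplane between $\Omega_i$ and one of its neighbors, let $\mathcal B_i$ select whichever of $\pm g$ is non-negative on $\Omega_i$. By Lemma 1(ii) this is a description, with $n_\psi=n_h$ and $\nu=2n_h$.

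**Lemma 2** (Gaps bound the extrapolation error). *For every description there is an $M_0>0$ such that $\|f(p)-f_i(p)\|\le M_0\,\delta_i(p)$ for all $i$ and all $p\in\Omega$.*

*Proof.* Hoffman's theorem [11] states that the distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. The constant depends only on the system.

The region $\Omega_i$ is defined by the inequalities of $\Omega$ together with $\ell_{ab'}(p)\le\ell_{ab}(p)$ for all $(a,b)\in\mathcal B_i$ and all $b'$. At a point $p\in\Omega$, none of these is violated by more than $\delta_i(p)$. Thus the distance from $p$ to $\Omega_i$ is at most a constant times $\delta_i(p)$. The claim follows because $f-f_i$ vanishes on $\Omega_i$ and, being continuous and PWA on a convex set, is Lipschitz on $\Omega$. $\square$

### B. Sharing equations between regions

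Let $W\subseteq\mathbb R^n$ be the span of all vectors $f_j(p)-f_i(p)$ with $p\in\mathbb R^m$. The component of $f$ orthogonal to $W$ is affine. The next result determines the component in $W$ on every region from a common list of $2(n_r-1)$ equations.

**Lemma 3** (Shared equations). *Let $K:=2(n_r-1)$. There exist vectors $c_1,\dots,c_K\in W$, affine functions $\phi_1,\dots,\phi_K:\mathbb R^n\times\mathbb R^m\to\mathbb R$, and sets $\mathcal J_i\subseteq\{1,\dots,K\}$ such that, for every $i$, the vectors $c_k$ with $k\in\mathcal J_i$ form a basis of $W$ and*

$$\phi_k(y,p)=c_k^\top\big(y-f_i(p)\big)\qquad\forall k\in\mathcal J_i,\ \ \forall (y,p). \tag{5}$$

*Proof.* By Lemma 1(iii) the graph of neighboring regions has a spanning tree. Traversing each of its edges twice gives a closed walk $i_0,i_1,\dots,i_K=i_0$ that visits every region. Extend the walk $K$-periodically to all integer indices. By Lemma 1(i),

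$$f_{i_k}-f_{i_{k-1}}=d_kg_k \tag{6}$$

with $K$-periodic vectors $d_k$ and non-constant scalar affine functions $g_k$. Since the walk visits every region, any $K$ consecutive vectors $d_k$ span $W$.

Let $e(k)$ be the smallest integer $e\ge k$ with $d_k\in\operatorname{span}(d_{k+1},\dots,d_e)$. Periodicity gives $e(k)\le k+K$. If $d_k=0$, then $e(k)=k$ and we set $c_k:=0$. Otherwise $d_k\notin\operatorname{span}(d_{k+1},\dots,d_{e(k)-1})$, so there is a $c_k\in W$ with

$$c_k^\top d_k=1,\qquad c_k^\top d_{k'}=0\quad\text{for }k<k'<e(k). \tag{7}$$

Make these choices $K$-periodically and define $\phi_k(y,p):=c_k^\top(y-f_{i_k}(p))$.

Now fix a region $i$ and an index $r$ with $i_r=i$. Let

$$\mathcal J:=\{k\in\mathbb Z\mid k\le r<e(k)\}\subseteq\{r-K+1,\dots,r\}.$$

For $k\in\mathcal J$, equations (6) and (7) give

$$c_k^\top(f_{i_r}-f_{i_k})=\sum_{k<k'\le r}(c_k^\top d_{k'})\,g_{k'}=0,$$

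so the identity in (5) holds.

An index $k\le r$ belongs to $\mathcal J$ exactly when $d_k\notin\operatorname{span}(d_{k+1},\dots,d_r)$. In other words, $\mathcal J$ results from scanning $d_r,d_{r-1},\dots,d_{r-K+1}$ and keeping each vector that is not spanned by those scanned before it. The vectors $d_k$ with $k\in\mathcal J$ thus form a basis of $W$, and $|\mathcal J|=\dim W$.

If $k<k'$ both lie in $\mathcal J$, then $k'\le r<e(k)$ and hence $c_k^\top d_{k'}=0$. The matrix $(c_k^\top d_{k'})_{k,k'\in\mathcal J}$ is therefore triangular with unit diagonal. It follows that the $c_k$ with $k\in\mathcal J$ are linearly independent and form a basis of $W$. The elements of $\mathcal J$ are distinct modulo $K$, and we take $\mathcal J_i$ to be their representatives in $\{1,\dots,K\}$. $\square$

In the terminology of [9, Sec. 2], the map $e$ is the bounded affine permutation of the matrix $[d_1\ \cdots\ d_K]$, and the sets $\mathcal J$ form its reverse Grassmann necklace. The conditions (7) are closely related to the twist of [9] and to the characteristic generators of [10].

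### C. Choosing a strictly convex cost function

It is classical that ordered linear objectives can be merged by weighting [12], and that a linear program tolerates small quadratic perturbations [13]. We need a version that holds for all parameters at once, including on unbounded domains. As in [3, Lem. 4], we center the cost on an affine piece of the desired solution.

**Lemma 4** (From two linear objectives to a PQP). *Let $q_1,q_2\in\mathbb R^{\hat n}$ and $P(p):=\{z\mid Fz+Gp\le h\}$. Suppose that for every $p\in\Omega$ there is exactly one point $\hat f(p)$ that minimizes $q_2^\top z$ among the minimizers of $q_1^\top z$ over $P(p)$. Then $\hat f$ is the solution to a PQP (1) with the same constraints and $Q\succ0$.*

*Proof.* Let $\mathcal I(p)$ index the constraints active at $\hat f(p)$, and put $C_{\mathcal I}:=\{v\mid F_{\mathcal I}v\le0\}$. Every non-zero $v\in C_{\mathcal I(p)}$ is a feasible direction at $\hat f(p)$. By assumption, either $q_1^\top v>0$, or $q_1^\top v=0$ and $q_2^\top v>0$.

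Only finitely many cones $C_{\mathcal I(p)}$ occur, and each is generated by finitely many non-zero vectors. For small $\epsilon>0$, the vector $q_1+\epsilon q_2$ has positive inner product with all of these generators. A sufficiently large multiple $q$ of it satisfies $q^\top v\ge\|v\|$ for each generator $v$. By the triangle inequality,

$$q^\top v\ge\|v\|\qquad\forall v\in C_{\mathcal I(p)},\ \ \forall p\in\Omega. \tag{8}$$

Since $\Omega$ has non-empty interior, there is an index set $\mathcal I_0$ such that $S:=\{p\in\Omega\mid\mathcal I(p)=\mathcal I_0\}$ lies in no hyperplane. By (8) the cone $C_{\mathcal I_0}$ contains no line, so $F_{\mathcal I_0}$ has a left inverse $E$. Define the affine function $z_0(p):=E(h_{\mathcal I_0}-G_{\mathcal I_0}p)$. On $S$ we have $z_0=\hat f$, and therefore

$$F_{\mathcal I_0}z_0(p)=h_{\mathcal I_0}-G_{\mathcal I_0}p.$$

Both sides are affine, so this identity holds for all $p$. Feasibility of $\hat f(p)$ now gives $\xi:=\hat f(p)-z_0(p)\in C_{\mathcal I_0}$ for every $p\in\Omega$, and so $q^\top\xi\ge\|\xi\|$.

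Set $Q:=I+qq^\top$ and take the cost $\frac12(z-z_0(p))^\top Q\,(z-z_0(p))$. It has the form in (1) up to a term independent of $z$, and its gradient at $\hat f(p)$ is $Q\xi$. For any $z\in P(p)$, the vector $v:=z-\hat f(p)$ lies in $C_{\mathcal I(p)}$. Hence

$$v^\top Q\xi=v^\top\xi+(q^\top v)(q^\top\xi)\ge-\|v\|\|\xi\|+\|v\|\|\xi\|=0.$$

Thus $\hat f(p)$ is optimal, and it is the only minimizer because $Q\succ0$. $\square$

### D. Assembling the PQP

*Proof of Theorem 1.* After an orthogonal change of output coordinates, which can be absorbed into $T$, we have $W=\mathbb R^{n'}\times\{0\}$. The last $n-n'$ components of $f$ then form an affine function $\alpha$. They are generated by $n-n'$ unconstrained variables $y'$ with the separate cost $\frac12\|y'-\alpha(p)\|^2$. If $n'=0$, nothing remains to be done. Otherwise it suffices to treat the first $n'$ components, so we may assume $W=\mathbb R^n$.

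Fix a description of the partition and the data from Lemmas 2 and 3. Put $M:=M_0\sum_{k=1}^K\|c_k\|>0$. On $z=(y,\rho,t)\in\mathbb R^n\times\mathbb R^K\times\mathbb R^{n_\psi}$ we impose the constraints

$$\ell_{ab}(p)\le t^{[a]}\qquad\text{for all }(a,b), \tag{9a}$$

$$-\rho^{[k]}\le\phi_k(y,p)\le\rho^{[k]}\qquad k=1,\dots,K, \tag{9b}$$

$$\sum_{k\in\mathcal J_i}\rho^{[k]}\le M\sum_{(a,b)\in\mathcal B_i}\big(t^{[a]}-\ell_{ab}(p)\big)\qquad i=1,\dots,n_r. \tag{9c}$$

For $p\in\Omega$, let $\hat f(p)$ be the point with

$$y=f(p),\qquad\rho^{[k]}=|\phi_k(f(p),p)|,\qquad t^{[a]}=\psi_a(p).$$

It clearly satisfies (9a) and (9b). It also satisfies (9c), because (5) and Lemma 2 give

$$\sum_{k\in\mathcal J_i}|\phi_k(f(p),p)|=\sum_{k\in\mathcal J_i}\big|c_k^\top(f(p)-f_i(p))\big|\le M\delta_i(p).$$

Now minimize $\mathbf 1^\top t$ subject to (9). By (9a) and the feasibility of $\hat f(p)$, the minimizers are exactly the feasible points with $t^{[a]}=\psi_a(p)$ for all $a$. Take any such point and any $i$ with $p\in\Omega_i$. The right-hand side of (9c) is then $M\delta_i(p)=0$. Since (9b) implies $\rho\ge0$, we obtain $\rho^{[k]}=0$ for all $k\in\mathcal J_i$. By (9b) and (5),

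$$c_k^\top(y-f_i(p))=0\qquad\forall k\in\mathcal J_i.$$

These $c_k$ form a basis of $\mathbb R^n$, so $y=f_i(p)=f(p)$. Constraint (9b) now reads $\rho^{[k]}\ge|\phi_k(f(p),p)|$ for every $k$. Hence $\hat f(p)$ is the unique minimizer of $\mathbf 1^\top\rho$ among the minimizers of $\mathbf 1^\top t$.

By Lemma 4, $\hat f$ solves a strictly convex PQP with the constraints (9). We have $f=T\hat f$, where $T$ is the projection onto $y$. The size of this PQP is

$$n_c=\nu+2K+n_r=\nu+5n_r-4,\qquad\hat n=n+2n_r-2+n_\psi.$$

Inserting descriptions (b) and (c) from Section III-A proves parts (b) and (c).

For description (a), constraints (9b) and (9c) imply $0\le M(t-\ell_i(p))$ for every $i$. The constraints (9a) are then redundant, and deleting them proves (a). $\square$

For a regular subdivision and $W=\mathbb R^n$, the construction amounts to the formula

$$f(p)=\arg\min_y\ \max_i\Big\{\ell_i(p)+\frac1M\sum_{k\in\mathcal J_i}|\phi_k(y,p)|\Big\}.$$

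Each sum has $n$ terms, but only $2(n_r-1)$ distinct absolute values occur in total.

Because the constraint bounds do not depend on $n$, all functions over a given partition can be generated at once.

**Corollary 1** (One PQP for each partition). *For every partition there is a single strictly convex PQP that satisfies the applicable bounds of Theorem 1, with $n$ replaced by $m+n_r$, and generates every continuous PWA function over that partition. Only the matrix $T$ depends on the function.*

*Proof.* The scalar continuous PWA functions over the partition form a vector space. By Lemma 1, each is determined by its piece on $\Omega_1$ and one scalar $d_{ij}$ for each edge of a spanning tree. The space thus has dimension at most $m+n_r$. Apply Theorem 1 to a vector-valued function whose components form a basis of this space. Every continuous PWA function over the partition is a linear image of that function. $\square$

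## IV. A LOWER BOUND ON THE NUMBER OF CONSTRAINTS

The following bound holds for any number of decision variables. It includes parametric linear programs, since $Q$ may be zero.

**Theorem 2** (Necessary number of constraints). *If a PQP (1) with $Q\succeq0$ generates the function (2), then both matrices*

$$\big[L_2-L_1\ \ \cdots\ \ L_{n_r}-L_1\big],\qquad\big[(L_2-L_1)^\top\ \ \cdots\ \ (L_{n_r}-L_1)^\top\big] \tag{10}$$

*have rank at most $n_c$. In particular, for every $n_r\ge2$ there are functions over regular subdivisions, one with $(m,n)=(1,n_r-1)$ and one with $(m,n)=(n_r-1,1)$, that require $n_c\ge n_r-1$.*

*Proof.* Suppose $Q\xi=0$ and $F\xi=0$ for some $\xi\neq0$. Then the line $\hat f(p)+\mathbb R\xi$ is feasible and the cost is affine along it, which is incompatible with a unique minimizer. Hence $\begin{bmatrix}Q\\F\end{bmatrix}$ has full column rank and $Q+F^\top F\succ0$.

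A point $z$ solves (1) if and only if there are $w,v\in\mathbb R^{n_c}$ with

$$Qz+F^\top w=-R^\top p-s,\qquad Fz+v=h-Gp,\qquad0\le w\perp v\ge0. \tag{11}$$

Add $F^\top$ times the second equation to the first and solve for $z$. This gives

$$f(p)=\alpha(p)+B(w+v),\qquad B:=-T(Q+F^\top F)^{-1}F^\top, \tag{12}$$

where $\alpha$ is a fixed affine function. Let $A$ denote its linear part. Every region has non-empty interior, so (12) shows that the range of each $L_i-A$ lies in the range of $B$. The same holds for each $L_i-L_1$, so the first matrix in (10) has rank at most $n_c$.

Next, let $U$ be the subspace of all $\Delta\in\mathbb R^m$ for which $\begin{bmatrix}R^\top\\G\end{bmatrix}\Delta$ lies in the range of $\begin{bmatrix}Q\\F\end{bmatrix}$. That range has codimension $n_c$, so $U$ has codimension at most $n_c$. If $(w,v)$ satisfies (11) at $p$ and $\Delta\in U$, then the same pair satisfies (11) at $p+\Delta$ with a shifted $z$. By (12), $f-\alpha$ takes the same value at $p$ and $p+\Delta$ whenever both lie in $\Omega$. Taking $p\in\operatorname{int}(\Omega_i)$ and $\Delta$ small shows that $L_i-A$ vanishes on $U$. The same holds for each $L_i-L_1$, which bounds the rank of the second matrix.

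For the first example, take $f^{[j]}(p)=\max\{0,p-j\}$, $j=1,\dots,n_r-1$, on $[0,n_r]$. For the second, take $f(p)=\max\{0,p^{[1]},\dots,p^{[n_r-1]}\}$ on $[-1,1]^{n_r-1}$. In both cases the $n_r$ regions are the domains of linearity of the convex function $\mathbf 1^\top f$, so the subdivision is regular. The first matrix in (10) has rank $n_r-1$ in the first example, and the second has rank $n_r-1$ in the second. $\square$

Taken over all $m$ and $n$, the worst-case number of constraints for regular subdivisions with $n_r$ regions therefore lies between $n_r-1$ and $5n_r-4$.

## V. COMPLEMENTARITY MODELS OF HYBRID SYSTEMS

Consider a discrete-time system $x^+=f(x,u)$ with state $x\in\mathbb R^n$, where $f$ is a continuous PWA function of $p:=(x,u)\in\Omega$.

**Corollary 2** (Size of equivalent LC models). *The system has an exact LC model on $\Omega$ with at most $5n_r-4$, $7n_r-6$, or $5n_r+2n_h-4$ complementarity variables if its partition is regular, nested, or arbitrary, respectively. The complementarity problem has a symmetric positive semidefinite matrix and depends on the partition only.*

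*Proof.* Take the PQP from Corollary 1. Since $Q\succ0$, we can eliminate $z$ from (11) and obtain

$$x^+=-TQ^{-1}\big(R^\top p+s+F^\top w\big), \tag{13a}$$

$$0\le w\ \perp\ FQ^{-1}F^\top w+\big(FQ^{-1}R^\top-G\big)p+FQ^{-1}s+h\ \ge0. \tag{13b}$$

The conditions (11) are necessary and sufficient for optimality, and the PQP has a unique solution. Hence (13b) is solvable for every $p\in\Omega$, and every solution gives $x^+=f(p)$. The matrix $T$ appears only in (13a). $\square$

For comparison, suppose that $\Omega_i$ is defined by $\kappa_i$ inequalities. The conversion from [8] uses $n_r(6n+1)+\sum_i\kappa_i+2$ complementarity variables, as counted in [3, Lem. 5]. Every interface hyperplane contains a facet of at least two regions, so $2n_h\le\sum_i\kappa_i$. The bounds of Corollary 2 are thus below this count for every partition and every $n$, if the regular or general bound is used as applicable.

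Systems that share a partition also share (13b), and their dynamics enter the model linearly through $T$. This applies, for instance, to all members of a family with uncertain coefficients and fixed switching surfaces, provided each member is continuous.

## VI. CONCLUSION AND OUTLOOK

The number of constraints needed to generate a continuous PWA function can be bounded in terms of its partition alone. For regular subdivisions and nested partitions, the worst case over all dimensions is of order $n_r$.

Compared with [3], the construction gives up separability and may use more decision variables. In particular, (13) need not have the block structure on which the stationarity results of [14] rest. We have also not bounded the conditioning of the problem data.

We do not know whether the term $2n_h$ can be replaced by $O(n_r)$ for all partitions. Theorem 2 also leaves room for sublinear bounds when both $m$ and $n$ are fixed. Such a bound is known for a related measure: the worst-case virtual extension complexity of a polygon grows like the square root of its number of vertices [15].
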